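# A Short Proof of the Generalization Bound for Neural Networks under Weight Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsai, Hsu, Chen and Yu bounded the generalization gap of a feed-forward network whose weights are adversarially perturbed. Their proof imports the spectrally-normalized bound of Bartlett, Foster and Telgarsky, which rests on recursively constructed covers and Dudley's entropy integral. We give a direct proof that uses neither covering numbers nor chaining. We replace the network by a random sketch with a short description, and require the sketch to be accurate at each input only with probability $3/4$. A variance computation and a count of descriptions then give the theorem with its stated constants. The argument also removes the complexity term attributed to robust training and reduces both logarithmic factors to their square roots.

## 1 Introduction

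The weights of a deployed neural network can differ from the trained ones because of quantization, hardware faults or an attack. One would therefore like robustness to weight perturbation on the training set to carry over to unseen data. The main generalization theorem of Tsai et al. [1, Theorem 4] gives such a guarantee. Its complexity term has two parts: the spectrally-normalized complexity of [2], and a term that grows with the perturbation radius.

At radius zero this theorem is the margin bound of [2], and most of its difficulty lies there. This paper proves the whole theorem, including that case, without citing any result about neural networks. The contributions are as follows.

- We construct a data-independent random sketch of one layer (Lemma 1) and of a whole network (Lemma 2). Only second moments are needed to analyze it.
- We use the sketch to define a surrogate loss (Lemma 3) whose Rademacher complexity is bounded by counting (Lemma 4). This gives a margin bound that is uniform over all penalties of the form $c\|\mathbf x\|_1$ (Theorem 1).
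- We deduce the theorem of [1] without its extra complexity term, simultaneously for all radii and all sets of perturbed layers (Theorem 2).

## 2 Related Works

### 2.1 Margin Bounds without Perturbation

Bartlett, Foster and Telgarsky [2] cover the outputs of one layer using Maurey's sampling lemma [4, 5], compose these covers, and apply Dudley's integral. They ask whether covering numbers can be avoided. The PAC-Bayes proof of [6] avoids them, but its bound is weaker and has a polynomial factor in the width. The peeling proof of [7] also avoids them, but multiplies Frobenius norms in place of spectral norms. Shamir [8] recently obtained a width-free bound under Frobenius and spectral constraints, with rate $n^{-1/4}$, again through covers and Dudley's integral.

Our ingredients have precedents. Averaging randomly sampled atoms is Maurey's idea. Its use in margin bounds appears in [9], and the combination of convex hulls with contraction appears in [10]. Describing a vector by its signs against shared random directions is familiar from communication complexity [11] and one-bit compressed sensing [12]. Networks are compressed with the help of a shared random string in [13], where the guarantee concerns the compressed network. Random descriptions give bounds for the original network in [14], for smooth activations.

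### 2.2 Input and Weight Perturbation

Yin, Ramchandran and Bartlett [15] study surrogate ramp losses for input perturbations, and [1] develops this approach for weight perturbations. Our Lemma 5 is the error propagation argument of [1], written with operator norms. The absence of a robustness term in our bound has an analogue in [16], where input perturbations are shown not to increase the VC dimension of halfspaces.

### 2.3 Comparison with the Existing Proof

The simplest complete proof we know is that of [1] together with [2]. The table compares it with ours.

| Step | Proof in [1, 2] | This paper |
|---|---|---|
| One layer | Maurey cover adapted to the layer's inputs | One random matrix for all inputs |
| All layers | A new cover for each element of the previous cover | Independent random matrices |
| Accuracy required | Every scale | Error $\gamma/2$ with probability $3/4$ |
| Rademacher complexity | Dudley's entropy integral | A maximum over finitely many words |
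| Perturbation penalty | Khintchine's inequality and an extra term | Reflection principle and no extra term |

We keep the textbook Rademacher bound with contraction, as well as the error recursion and the allocation of accuracy among layers from [2]. We also group the sample points by norm. This is needed only to obtain their root mean square norm in place of their maximum norm, and each point is still approximated just once.

## 3 Main Results

Section 3.1 fixes the setting. Section 3.2 sketches one layer, and Section 3.3 sketches the network. Section 3.4 turns the sketch into a margin bound, which Section 3.5 applies to weight perturbations.

### 3.1 Notation and Preliminaries

**Notation.** We write $[L]=\{1,\dots,L\}$, and $\log$ is the natural logarithm. A matrix $\mathbf W$ has rows $W_{i,:}$, columns $W_{:,j}$, spectral norm $\|\mathbf W\|_\sigma$ and Frobenius norm $\|\mathbf W\|_F$. As in [1],
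$$\|\mathbf W^T\|_{2,1}=\sum_i\|W_{i,:}\|_2,\qquad \|\mathbf W\|_{1,\infty}=\max_j\|W_{:,j}\|_1 .$$

**Preliminaries.** The sample $\mathcal S=\{(\mathbf x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathbb R^{d_0}\times[K]$, where $K\ge2$. The matrix $\mathbf X$ has columns $\mathbf x_i$. A network is
$$f_{\boldsymbol W}(\mathbf x)=\mathbf W^L\rho(\cdots\rho(\mathbf W^1\mathbf x)\cdots),\qquad \mathbf W^h\in\mathbb R^{d_h\times d_{h-1}},\quad d_L=K .$$
The activation $\rho$ acts coordinatewise, is 1-Lipschitz, and satisfies $\rho(0)=0$. Put $d_{\max}=\max_{0\le h\le L}d_h\ge2$. The margin
$$M(\mathbf v,y)=\min_{y'\ne y}(v_y-v_{y'})$$
is $\sqrt2$-Lipschitz in $\mathbf v$ for the $\ell_2$ norm and 2-Lipschitz for the $\ell_\infty$ norm.

Given positive numbers $s_h,b_h$, let
$$\mathcal F=\{f_{\boldsymbol W}:\ \|\mathbf W^h\|_\sigma\le s_h,\ \|(\mathbf W^h)^T\|_{2,1}\le b_h\text{ for all }h\in[L]\},$$
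$$A=\Big(\prod_h s_h\Big)\Big(\sum_h(b_h/s_h)^{2/3}\Big)^{3/2}=\Big(\sum_h\Big(b_h\prod_{m\ne h}s_m\Big)^{2/3}\Big)^{3/2}.$$
Since $\|\mathbf W\|_\sigma\le\|\mathbf W^T\|_{2,1}$, replacing $s_h$ by $\min(s_h,b_h)$ preserves $\mathcal F$ and does not increase $A$. We therefore assume $s_h\le b_h$.

For a class $\mathcal Q$ of real functions and independent uniform signs $\nu_i$, the empirical Rademacher complexity is
$$\mathcal R_{\mathcal S}(\mathcal Q)=\frac1n\,\mathbb E_\nu\sup_{q\in\mathcal Q}\sum_{i=1}^n\nu_i\,q(\mathbf x_i,y_i).$$
We cite two textbook facts.

**(F1) Rademacher bound with contraction** [3, Theorem 3.3 and Lemma 5.7]. Fix $\mathcal Q$ and a $\kappa$-Lipschitz function $\phi:\mathbb R\to[0,1]$. With probability at least $1-\delta$, every $q\in\mathcal Q$ satisfies
$$\mathbb E_{\mathcal D}\,\phi(q(\mathbf x,y))\le\frac1n\sum_{i=1}^n\phi(q(\mathbf x_i,y_i))+2\kappa\,\mathcal R_{\mathcal S}(\mathcal Q)+3\sqrt{\frac{\log(2/\delta)}{2n}} .$$

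**(F2) Reflection principle.** A simple symmetric random walk $S_0=0,S_1,\dots,S_m$ satisfies $\mathbb P(\max_kS_k\ge r)\le\mathbb P(|S_m|\ge r)$ for all $r>0$.

### 3.2 Building Block: Sketching a Single Layer

Let $\|\mathbf W\|_\sigma\le s$ and $\|\mathbf W^T\|_{2,1}\le b$, where $0<s\le b$. Draw a standard Gaussian vector $\mathbf g$. Independently select row $i$ with probability $\|W_{i,:}\|_2/b$, and set
$$\mathbf u=\operatorname{sgn}(W_{i,:}\,\mathbf g)\,\mathbf e_i ,$$
where $\mathbf e_i$ is the $i$-th coordinate vector. With the remaining probability set $\mathbf u=\mathbf 0$. We call $\mathbf u$ a *letter*.

Take independent copies $(\mathbf g_m,\mathbf u_m)_{m\ge1}$ of this pair. The sketch of $\mathbf W$ with real budget $t\ge0$ is
$$\mathbf V=\frac{b\sqrt{\pi/2}}{k+\beta}\sum_{m=1}^{k}\mathbf u_m\mathbf g_m^T,\qquad k=\lfloor t\rfloor,\quad\beta=\frac{\pi b^2}{2s^2}>1. \tag{1}$$

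**Lemma 1 (single-layer sketch).** *For every vector $\mathbf z$ and every $t>0$,*
$$\mathbb E\|\mathbf V\mathbf z\|_2^2\le s^2\|\mathbf z\|_2^2,\qquad \mathbb E\|(\mathbf V-\mathbf W)\mathbf z\|_2^2\le\frac{\pi b^2}{2t}\|\mathbf z\|_2^2 .$$

*Proof:* See Appendix A.1.

Dividing by $k+\beta$ instead of $k$ gives the first inequality, which controls the size of the hidden activations. The sketch depends on $\mathbf W$ only through its letters.

### 3.3 General Setting: Sketching All Layers

Put
$$p_h=\frac{(b_h/s_h)^{2/3}}{\sum_m(b_m/s_m)^{2/3}} .$$
Independently for each layer $h$, draw a sequence $(\mathbf g^h_m,\mathbf u^h_m)_{m\ge1}$ as above, with parameters $s_h,b_h$. Let $\boldsymbol V(t)$ be the list of matrices obtained by sketching layer $h$ with budget $p_ht$. The same sequences serve for all $t$, and $\boldsymbol V(t)$ uses at most $t$ letters in total.

**Lemma 2 (all-layer sketch).** *For every $f_{\boldsymbol W}\in\mathcal F$, every $\mathbf x$ and every $t>0$,*
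$$\mathbb E\|f_{\boldsymbol V(t)}(\mathbf x)-f_{\boldsymbol W}(\mathbf x)\|_2^2\le\frac{\pi A^2\|\mathbf x\|_2^2}{2t}.$$

*Proof:* See Appendix A.2.

### 3.4 Surrogate Loss and Generalization Bound

#### 3.4.1 A Surrogate Loss from the Sketch

Fix $\gamma>0$ and give the input $\mathbf x$ the budget
$$t(\mathbf x)=16\pi A^2\|\mathbf x\|_2^2/\gamma^2 .$$
For $f_{\boldsymbol W}\in\mathcal F$ and $c\ge0$, define
$$q_{\boldsymbol W,c}(\mathbf x,y)=\mathbb P\Big\{M\big(f_{\boldsymbol V(t(\mathbf x))}(\mathbf x),y\big)>c\|\mathbf x\|_1+\frac\gamma2\Big\},$$
where the probability is over the sketch alone. These deterministic functions form a class $\mathcal Q$ that does not depend on the sample. Let $\phi$ be the 2-Lipschitz ramp that equals 1 on $(-\infty,1/4]$, equals 0 on $[3/4,\infty)$, and is linear in between.

**Lemma 3 (surrogate loss).** *For all $(\mathbf x,y)$,*
$$\mathbb 1\{M(f_{\boldsymbol W}(\mathbf x),y)\le c\|\mathbf x\|_1\}\ \le\ \phi(q_{\boldsymbol W,c}(\mathbf x,y))\ \le\ \mathbb 1\{M(f_{\boldsymbol W}(\mathbf x),y)\le\gamma+c\|\mathbf x\|_1\}.$$

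*Proof:* See Appendix B.1.

The sketch may fail a quarter of the time, yet Lemma 3 has no error term, because the flat parts of $\phi$ absorb the failures. Nothing is left to approximate at a finer scale, so chaining is unnecessary.

#### 3.4.2 Generalization Gap

**Lemma 4 (counting words).** *If $I\subseteq[n]$, $\tau\ge0$, and $t(\mathbf x_i)\le\tau$ for all $i\in I$, then*
$$\mathbb E_\nu\sup_{q\in\mathcal Q}\sum_{i\in I}\nu_i\,q(\mathbf x_i,y_i)\le2\sqrt{|I|\,\tau\log(2d_{\max})}.$$

*Proof:* See Appendix B.2.

**Theorem 1 (margin bound, uniform in the penalty).** *Fix $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $f\in\mathcal F$ and all $c\ge0$ satisfy*
$$\begin{aligned}\mathbb P_{\mathcal D}\{M(f(\mathbf x),y)\le c\|\mathbf x\|_1\}\le{}&\frac1n\sum_{i=1}^n\mathbb 1\{M(f(\mathbf x_i),y_i)\le\gamma+c\|\mathbf x_i\|_1\}\\&+\frac{100A\|\mathbf X\|_F}{\gamma n}\sqrt{\log_2(4n)\log(2d_{\max})}+3\sqrt{\frac{\log(2/\delta)}{2n}} .\end{aligned}$$
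*The term containing $A$ may also be replaced by $57A\gamma^{-1}\max_i\|\mathbf x_i\|_2\sqrt{\log(2d_{\max})/n}$.*

*Proof:* See Appendix B.3.

### 3.5 Generalization under Weight Perturbation

Given radii $\epsilon_1,\dots,\epsilon_L\ge0$, call $\widehat{\boldsymbol W}$ *admissible* if, for each $h$, every entry of $\hat{\mathbf W}^h-\mathbf W^h$ has absolute value at most $\epsilon_h$. Define
$$\Psi_{\boldsymbol W}(\mathbf x)=2\|\mathbf x\|_1\sum_{h=1}^L\epsilon_h\prod_{m<h}\big(\|\mathbf W^m\|_{1,\infty}+d_m\epsilon_m\big)\prod_{m>h}\|(\mathbf W^m)^T\|_{1,\infty}.$$
In [1, Theorem 4] only one layer $N$ is perturbed. In that case
$$\Psi_{\boldsymbol W}(\mathbf x)=c_N(\boldsymbol W)\|\mathbf x\|_1,\qquad c_N(\boldsymbol W)=2\epsilon_N\prod_{m<N}\|\mathbf W^m\|_{1,\infty}\prod_{m>N}\|(\mathbf W^m)^T\|_{1,\infty}. \tag{2}$$

**Lemma 5 (worst-case margin).** *Every admissible $\widehat{\boldsymbol W}$ satisfies*
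$$M(f_{\widehat{\boldsymbol W}}(\mathbf x),y)\ge M(f_{\boldsymbol W}(\mathbf x),y)-\Psi_{\boldsymbol W}(\mathbf x).$$

*Proof:* See Appendix C.1.

With any rule for breaking ties, the robust population risk and its empirical surrogate are
$$R(f_{\boldsymbol W})=\mathbb P_{\mathcal D}\Big\{y\ne\arg\max_{y'}[f_{\widehat{\boldsymbol W}}(\mathbf x)]_{y'}\text{ for some admissible }\widehat{\boldsymbol W}\Big\},$$
$$R_n(f_{\boldsymbol W})=\frac1n\sum_{i=1}^n\mathbb 1\{M(f_{\boldsymbol W}(\mathbf x_i),y_i)\le\gamma+\Psi_{\boldsymbol W}(\mathbf x_i)\}.$$

**Theorem 2 (generalization gap under weight perturbation).** *Fix $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $f\in\mathcal F$ and all radii,*
$$R(f)\le R_n(f)+\frac{60\log(n)\log(2d_{\max})}{\gamma n}\,A\|\mathbf X\|_F+3\sqrt{\frac{\log(2/\delta)}{2n}} . \tag{3}$$

*Proof:* See Appendix C.2.

Theorem 4 of [1] is the single-layer case of (3) with the nonnegative quantity
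$$\frac1\gamma\bigg(\frac4{n^{3/2}}+\frac{\sup_{f_{\boldsymbol W}\in\mathcal F}c_N(\boldsymbol W)}{n}\Big(\sum_i\|\mathbf x_i\|_1^2\Big)^{1/2}\bigg)$$
added on the right, so it follows at once. In (3), the perturbation affects the right side only through $R_n$.

**Remarks on the statement.** We read the statement in [1] with two conventions. Appendix D shows that it is false without either one.

1. We make $\rho(0)=0$ explicit. The proof in [1] uses this both when it specializes to ReLU and when it invokes [2]. We do not need its assumptions that $\rho$ is monotone and nonnegative.
2. For $N<L$, (2) is exactly the penalty of [1]. For $N=L$, the formula printed in [1, Lemma 2] retains a factor $\max_k\|W^L_{k,:}\|_1$. We omit it, in agreement with the final-layer lemma and the complexity term of that paper.

For several perturbed layers our penalty differs from that of [1]. The latter relies on Theorems 2 and 3 there, which fail as printed (Appendix D).

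## 4 Conclusion

The generalization theorem for weight perturbations follows from one random sketch, its second moment, and a count of its descriptions. Applying a ramp to the probability that the sketch clears a threshold makes a single level of accuracy sufficient. At radius zero, this also proves the spectrally-normalized margin bound for $\mathcal F$ without covering numbers. We have not treated the nonzero reference matrices allowed in [2], which do not occur in [1].

# Appendix

## A Sketch Bounds

### A.1 Proof of Lemma 1

For $\mathbf w\ne\mathbf 0$, splitting $\mathbf g$ into its independent components along and orthogonal to $\mathbf w$ gives
$$\mathbb E[\operatorname{sgn}(\mathbf w^T\mathbf g)\,\mathbf g]=\sqrt{2/\pi}\;\mathbf w/\|\mathbf w\|_2 .$$
Hence $\mathbf Y=b\sqrt{\pi/2}\,\mathbf u\mathbf g^T$ has mean $\mathbf W$.

By homogeneity, take $\|\mathbf z\|_2=1$. Since $\|\mathbf u\|_2\le1$, we have $\mathbb E\|\mathbf Y\mathbf z\|_2^2\le\pi b^2/2=\beta s^2$. Thus $\mathbf V\mathbf z$ has mean $\frac{k}{k+\beta}\mathbf W\mathbf z$ and total variance at most $k\beta s^2/(k+\beta)^2$. Using $\|\mathbf W\mathbf z\|_2\le s$ and $k+\beta>t$, we get
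$$\mathbb E\|\mathbf V\mathbf z\|_2^2\le\frac{k^2+k\beta}{(k+\beta)^2}s^2\le s^2,\qquad \mathbb E\|(\mathbf V-\mathbf W)\mathbf z\|_2^2\le\frac{\beta^2+k\beta}{(k+\beta)^2}s^2\le\frac{\beta s^2}{t}=\frac{\pi b^2}{2t}.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Write $\|\boldsymbol\xi\|_{L^2}=(\mathbb E\|\boldsymbol\xi\|_2^2)^{1/2}$. Let $\mathbf z^{h-1}$ and $\tilde{\mathbf z}^{h-1}$ be the inputs to layer $h$ in the original and the sketched network. The matrix $\mathbf V^h$ is independent of $\tilde{\mathbf z}^{h-1}$, so Lemma 1 applies conditionally on that vector. Its first inequality, together with $\|\rho(\mathbf v)\|_2\le\|\mathbf v\|_2$, gives
$$\|\tilde{\mathbf z}^{h-1}\|_{L^2}\le s_1\cdots s_{h-1}\|\mathbf x\|_2 .$$
Put $E_0=0$ and $E_h=\|\mathbf V^h\tilde{\mathbf z}^{h-1}-\mathbf W^h\mathbf z^{h-1}\|_{L^2}$. Then
$$\begin{aligned}E_h&\overset{(a)}\le\|\mathbf W^h(\tilde{\mathbf z}^{h-1}-\mathbf z^{h-1})\|_{L^2}+\|(\mathbf V^h-\mathbf W^h)\tilde{\mathbf z}^{h-1}\|_{L^2}\\&\overset{(b)}\le s_hE_{h-1}+b_h\sqrt{\frac{\pi}{2p_ht}}\;s_1\cdots s_{h-1}\|\mathbf x\|_2 .\end{aligned}$$
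Here (a) is the triangle inequality, and (b) uses the Lipschitz property of $\rho$ and the second inequality of Lemma 1. Dividing by $s_1\cdots s_h$ and summing over $h$ yields
$$E_L\le\sqrt{\frac\pi{2t}}\,\|\mathbf x\|_2\Big(\prod_hs_h\Big)\sum_h\frac{b_h/s_h}{\sqrt{p_h}}=\sqrt{\frac\pi{2t}}\,A\|\mathbf x\|_2.\qquad\blacksquare$$

## B Surrogate Loss and Rademacher Complexity

### B.1 Proof of Lemma 3

Let $\Delta$ be the margin of the sketch with budget $t(\mathbf x)$ minus the margin of $f_{\boldsymbol W}$, both at $(\mathbf x,y)$. If $\mathbf x=\mathbf 0$, then $\Delta=0$. Otherwise Lemma 2 and the $\sqrt2$-Lipschitz property of the margin give
$$\mathbb E\Delta^2\le\pi A^2\|\mathbf x\|_2^2/t(\mathbf x)=\gamma^2/16 .$$
By Markov's inequality, $\mathbb P(|\Delta|\ge\gamma/2)\le1/4$. So $q_{\boldsymbol W,c}\le1/4$ when the margin of $f_{\boldsymbol W}$ is at most $c\|\mathbf x\|_1$, and $q_{\boldsymbol W,c}\ge3/4$ when it exceeds $\gamma+c\|\mathbf x\|_1$. The ramp $\phi$ equals 1 in the first case and 0 in the second. $\blacksquare$

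### B.2 Proof of Lemma 4

If $\tau<1$, every sketch involved is zero, so $q(\mathbf x_i,y_i)=0$ for $i\in I$. Assume therefore that $\tau\ge1$ and $I\ne\emptyset$.

Let $G$ be the collection of all Gaussian vectors $\mathbf g^h_m$. Its law does not depend on $\boldsymbol W$. By (1), all sketches $\boldsymbol V(t)$ with $t\le\tau$ are determined by $G$ and the word
$$\omega=(\mathbf u^h_m:\ h\in[L],\ 1\le m\le p_h\tau).$$
This word ranges over a fixed set of size at most $(2d_{\max}+1)^\tau$. Let $M_i(G,\omega)$ be the margin at $(\mathbf x_i,y_i)$ of the corresponding sketch with budget $t(\mathbf x_i)$, and put
$$Z_{G,\omega}=\max_{c\ge0}\sum_{i\in I}\nu_i\,\mathbb 1\{M_i(G,\omega)>c\|\mathbf x_i\|_1+\gamma/2\}.$$
Conditionally on $G$, an average over words is at most the maximum over words. Hence, for every $\nu$,
$$\sup_{q\in\mathcal Q}\sum_{i\in I}\nu_i\,q(\mathbf x_i,y_i)\le\mathbb E_G\max_\omega Z_{G,\omega}. \tag{4}$$

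Fix $G$ and $\omega$. The set of indices whose indicator equals 1 shrinks as $c$ grows. These sets are therefore initial segments of one ordering of $I$, which does not depend on $\nu$. So $Z_{G,\omega}$ is at most the maximum of a simple random walk with endpoint $S=\sum_{i\in I}\nu_i$. By (F2), for $\lambda>0$,
$$\mathbb E_\nu e^{\lambda Z_{G,\omega}}\le\mathbb E_\nu e^{\lambda|S|}\le2(\cosh\lambda)^{|I|}\le2e^{\lambda^2|I|/2}.$$
It follows that
$$\lambda\,\mathbb E_\nu\max_\omega Z_{G,\omega}\overset{(a)}\le\log\sum_\omega\mathbb E_\nu e^{\lambda Z_{G,\omega}}\overset{(b)}\le2\tau\log(2d_{\max})+\frac{\lambda^2|I|}2 .$$
Here (a) is Jensen's inequality, and (b) uses $2(2d_{\max}+1)^\tau\le(2d_{\max})^{2\tau}$, which holds for $\tau\ge1$ and $d_{\max}\ge2$. Choose $\lambda=2\sqrt{\tau\log(2d_{\max})/|I|}$, average over $G$, and apply (4). $\blacksquare$

### B.3 Proof of Theorem 1

By Lemma 3 and (F1) with $\kappa=2$, the claimed inequality holds with $4\mathcal R_{\mathcal S}(\mathcal Q)$ in place of the term containing $A$. Lemma 4 with $I=[n]$ and $\tau=\max_it(\mathbf x_i)$ gives the version with the maximum norm, since $32\sqrt\pi<57$.

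For the version with $\|\mathbf X\|_F$, let $\bar t$ be the average of the $t(\mathbf x_i)$, so that $n\bar t=16\pi A^2\|\mathbf X\|_F^2/\gamma^2$. Put $i$ in the group $I_j$ if $j$ is the least nonnegative integer with $t(\mathbf x_i)\le2^j\bar t$.

Since $t(\mathbf x_i)\le n\bar t$, at most $\lceil\log_2n\rceil+1\le\log_2(4n)$ groups are nonempty. For $i\in I_j$ we have $2^j\bar t\le\bar t+2t(\mathbf x_i)$, and so $\sum_j|I_j|2^j\bar t\le3n\bar t$. Lemma 4 on each group and the Cauchy–Schwarz inequality give
$$n\,\mathcal R_{\mathcal S}(\mathcal Q)\le\sum_j2\sqrt{|I_j|\,2^j\bar t\,\log(2d_{\max})}\le2\sqrt{3n\bar t\,\log_2(4n)\log(2d_{\max})}.$$
The theorem follows because $8\sqrt{48\pi}<100$. $\blacksquare$

## C Weight Perturbation

### C.1 Proof of Lemma 5

The quantities $\|\mathbf W\|_{1,\infty}$ and $\|\mathbf W^T\|_{1,\infty}$ are the operator norms of $\mathbf W$ on $\ell_1$ and on $\ell_\infty$, respectively. Replace $\mathbf W^h$ by $\hat{\mathbf W}^h$ in the order $h=1,\dots,L$. At step $h$, the input $\hat{\mathbf z}$ to layer $h$ satisfies
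$$\|\hat{\mathbf z}\|_1\le\|\mathbf x\|_1\prod_{m<h}\big(\|\mathbf W^m\|_{1,\infty}+d_m\epsilon_m\big).$$
The replacement changes the output of this layer by at most $\epsilon_h\|\hat{\mathbf z}\|_1$ in $\ell_\infty$. The later layers are still unperturbed, and they multiply the change by at most $\prod_{m>h}\|(\mathbf W^m)^T\|_{1,\infty}$. Summing over $h$ gives
$$\|f_{\widehat{\boldsymbol W}}(\mathbf x)-f_{\boldsymbol W}(\mathbf x)\|_\infty\le\Psi_{\boldsymbol W}(\mathbf x)/2 .$$
The margin is 2-Lipschitz for this norm. $\blacksquare$

### C.2 Proof of Theorem 2

A misclassified point has margin at most zero, so Lemma 5 gives
$$R(f_{\boldsymbol W})\le\mathbb P_{\mathcal D}\{M(f_{\boldsymbol W}(\mathbf x),y)\le\Psi_{\boldsymbol W}(\mathbf x)\}.$$
For any weights and radii, $\Psi_{\boldsymbol W}(\mathbf x)$ has the form $c\|\mathbf x\|_1$ with $c\ge0$. Theorem 1 therefore applies, and it remains to compare constants.

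Suppose $n\ge64$, and put $\Lambda=\log(n)\log(2d_{\max})\ge\log(64)\log(4)>50/9$. Since $\log_2(4n)\le2\log n$,
$$100\sqrt{\log_2(4n)\log(2d_{\max})}\le100\sqrt{2\Lambda}\le60\Lambda,$$
which gives (3).

For $n<64$, the right side of (3) is at least 1. This is clear if $R_n(f)=1$, and if $n=1$ the last term exceeds 1. Otherwise some sample point has margin greater than $\gamma$. As $\prod_hs_h\le A$, this forces $\gamma<\sqrt2A\|\mathbf X\|_F$. The middle term then exceeds $58\log(n)/n$, which is greater than 1 for $2\le n<64$. $\blacksquare$

## D Examples Concerning the Statements in [1]

These examples support the remarks in Section 3.5 and are not used in the proofs. In the first two, $\mathcal D$ is a point mass with label 1. They have $R=1$ and $R_n=0$, while all other terms in the bound of [1] tend to zero as $n\to\infty$.

**The condition $\rho(0)=0$.** Take $\rho\equiv1$, $x=0$, $N=L=2$, $\mathbf W^1=1$, $\mathbf W^2=(1,0)^T$, $\epsilon_2=1$ and $\gamma=1/2$. The margin is 1 and the penalty is 0, but $\hat{\mathbf W}^2=(0,1)^T$ misclassifies the point.

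**The case $N=L$.** Take ReLU, $x=1$, $N=L=2$, $\mathbf W^1=1$, $\mathbf W^2=(1/4,0)^T$, $\epsilon_2=1/4$ and $\gamma=1/16$. With the extra factor the penalty is $1/8$, and the margin $1/4$ exceeds $\gamma+1/8$. However, $\hat{\mathbf W}^2=(0,1/4)^T$ misclassifies the point.

**Several perturbed layers.** For a positive input, Theorems 2 and 3 of [1] take the hidden activations to be largest when every weight is increased. Take ReLU, $x=1$, all radii equal to $1/2$, and
$$\mathbf W^1=(1,1)^T,\qquad\mathbf W^2=(1,-1),\qquad\mathbf W^3=(0,0)^T .$$
Increasing every weight makes the second hidden activation $3/2$, and those theorems bound the perturbed pairwise margin by $3/2$. The admissible choice
$$\hat{\mathbf W}^1=(3/2,\,1/2)^T,\qquad\hat{\mathbf W}^2=(3/2,\,-1/2),\qquad\hat{\mathbf W}^3=(1/2,\,-1/2)^T$$
has pairwise margin 2. Theorem 4 of [1] does not depend on these two theorems.
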